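\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}

\title{A Short Analysis of Online LLM Detection via the Reciprocal Wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One can test whether a stream of texts comes from a large language model (LLM) by betting on
the scores of an offline detector. Chen and Wang proved that such a test, with bets chosen by
Online Newton Step, has level $\alpha$, power one, and a bounded expected detection time.
We give a short, self-contained proof of their theorem for the same algorithm. It rests on one
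lemma: under the alternative, the reciprocal of the wealth has exponentially small mean.
Power and detection time then follow from Markov's inequality. The proof needs no log-optimal
benchmark, Hoeffding bound, or burn-in time. It also removes the quartic term from their bound,
and the same lemma covers their composite test.
\end{abstract}

\section{Introduction}

As LLM-generated writing has spread, many score functions have been designed to separate it
from human writing \citep{mitchell,bao}. A platform that monitors an account sees such scores
one at a time. It would like to flag a machine early while rarely flagging a person.
\citet{cw24} meet both needs through testing by betting \citep{shafer,shekhar}: a learner bets
on the difference between the scores of an incoming text and a human reference text, and
raises an alarm when its wealth $W_t$ reaches $1/\alpha$. Their main theorem (their
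Proposition~1) says that this test has level $\alpha$ and power one, and that the time $\tau$
of the alarm satisfies
\begin{equation}\label{eq:cw}
\E[\tau]=\bigO\left(\frac{d_*^2}{\Delta^2}\ln\frac{d_*}{\alpha\Delta}
+\frac{d_*^4}{\Delta^4}\right).
\end{equation}
Here $\Delta$ is the gap between the mean scores, and $d_*$ bounds the score differences.

The original proof has several stages. It derives the regret bound of Online Newton Step (ONS)
for exp-concave losses and compares the learner with the log-optimal constant bet. It then
solves an implicit inequality for a burn-in time, applies Hoeffding's inequality to the centered
log-wealth of that bet, and estimates the optimal growth rate. Related analyses also pair a
regret bound with a concentration argument \citep{chugg,cw25,durand,ramdas26}.

Our goal is to reach \eqref{eq:cw} with fewer steps, and we do so by studying $1/W_t$ in place
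of $\ln W_t$. For a small constant bet in the right direction, the mean of the reciprocal wealth
shrinks by a fixed factor in every round, as a one-line calculation shows. ONS loses at most half
of that exponent. This gives $\E[1/W_t]\le Ce^{-t/n}$ for \emph{every} $t$, with explicit $C$
and $n$, and hence
\[
\PP(\tau>t)\le\PP(1/W_t>\alpha)\le (C/\alpha)\,e^{-t/n}.
\]
The comparison between ONS and a constant bet is the potential argument of \citet{hazan},
which we shorten for one dimension and prove in full. Nothing is imported from online learning
or from \citet{cw24}. Appendix~\ref{app:related} gives further credit.

\section{Preliminaries}

\textbf{Level and Power.}
A sequential test has level $\alpha$ if, under each null distribution, it ever rejects with
probability at most $\alpha$. It has asymptotic power one if, under each alternative and with no
time budget, it rejects almost surely.

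\textbf{Problem Setup.}
Round $t$ supplies a human text $x_t$ and a text $y_t$ from the unknown source. The pairs
$(x_t,y_t)$ are identically distributed and adapted to a filtration $(\F_t)$, and $(x_t,y_t)$ is
independent of $\F_{t-1}$. For a score function $\phi$, write
\[
g_t=\phi(x_t)-\phi(y_t),\qquad \mu_x=\E[\phi(x_t)],\qquad \mu_y=\E[\phi(y_t)],\qquad
\Delta=|\mu_x-\mu_y|.
\]
We test $H_0:\Delta=0$ against $H_1:\Delta>0$. As in \citet{cw24}, an LLM source is identified
with $H_1$. Before round $t$ the learner receives a hint $d_t>0$ with $|g_t|\le d_t\le d_*$, where
$d_*$ is a constant that it need not know. The hint precedes the bet, so it is
$\F_{t-1}$-measurable, and therefore
\begin{equation}\label{eq:hint}
\Delta=\bigl|\E[g_t\mid\F_{t-1}]\bigr|\le d_t\le d_*.
\end{equation}

\textbf{Betting with ONS.}
Fix $\gamma>0$ and closed intervals $\K_t\ni0$, each known before round $t$. Starting from
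$W_0=a_0=1$ and $\theta_1=0$, set
\begin{equation}\label{eq:ons}
W_t=W_{t-1}(1-g_t\theta_t),\quad
z_t=\frac{g_t}{1-g_t\theta_t},\quad
a_t=a_{t-1}+z_t^2,\quad
\theta_{t+1}=\operatorname{proj}_{\K_{t+1}}\Bigl(\theta_t-\frac{z_t}{\gamma a_t}\Bigr),
\end{equation}
where $\operatorname{proj}$ returns the nearest point of the interval. A constant bet $u$ has
wealth $W_t(u)=\prod_{s\le t}(1-g_su)$.

Algorithm~\ref{alg} is the test of \citet{cw24}. We write $\tau=\inf\{t:W_t\ge1/\alpha\}$ for its
rejection time without a budget. Their theorem takes $\gamma=\frac12\min\{d_t/G_t,1\}$, with a
gradient bound that their Appendix~C evaluates as $G_t=2d_t$. Thus $\gamma=1/4$. Their
experiments use $\gamma=(2-\ln3)/2\approx0.45$, and Proposition~\ref{prop:1} covers both values.

\begin{algorithm}[t]
\caption{The online detector of \citet{cw24}}\label{alg}
\begin{algorithmic}[1]
\Require score function $\phi$, level $\alpha\in(0,1)$, parameter $\gamma$, budget $T\le\infty$.
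\For{$t=1,\dots,T$}
\State Observe $g_t$ and update $W_t$. If $W_t\ge1/\alpha$, stop and declare an LLM.
\State Receive $d_{t+1}$ and compute $\theta_{t+1}$ by \eqref{eq:ons} with
$\K_{t+1}=[-\frac1{2d_{t+1}},\frac1{2d_{t+1}}]$.
\EndFor
\State Draw an independent $Z\sim\mathrm{Unif}(0,1)$ and declare an LLM if $W_T\ge Z/\alpha$.
\end{algorithmic}
\end{algorithm}

\section{Our Analysis}

All our bounds are expressed through a time scale $n$ and the factor
\[
C_n:=\bigl(n^3/\gamma^2\bigr)^{1/(2\gamma)}.
\]
For $n\ge1$ and $\gamma\in[1/4,1/2]$ we have $C_n\le256\,n^6$.

\begin{proposition}\label{prop:1}
Let $0<\gamma\le1/2$. Then Algorithm~\ref{alg} has level $\alpha$ and asymptotic power one.
Under $H_1$, with $n=16\max\{d_*^2/\Delta^2,\,1/\Delta\}$,
\[
\PP(\tau>t)\le\frac{C_n}{\alpha}\,e^{-t/n}\quad(t=0,1,\dots),
\qquad
\E[\tau]\le1+n\ln\frac{e\,C_n}{\alpha}.
\]
\end{proposition}

\textbf{Remark 1.}
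Proposition~\ref{prop:1} implies \eqref{eq:cw}. Take $\gamma\in[1/4,1/2]$. Since $\Delta\le d_*$,
we have $n\le16\max\{1,1/d_*\}\,d_*^2/\Delta^2$, and so
\[
\E[\tau]=\bigO\left(\frac{d_*^2}{\Delta^2}\ln\frac{d_*}{\alpha\Delta}
+\frac{d_*^2}{\Delta^2}\right).
\]
This is \eqref{eq:cw} with the fourth power replaced by a square. The implied constant is absolute
when $d_*^2\ge\Delta$, in particular when $d_*\ge1$. In general it depends only on a lower bound
for $d_*$.

No proof of \eqref{eq:cw} can avoid that dependence, because the initialization $a_0=1$ makes the
algorithm slow on very small scores. Indeed, let $g_t=d_t=\Delta$ for all $t$. Then
$|z_t|\le2\Delta$ and $a_t\ge1$, so $|\theta_t|\le2\Delta(t-1)/\gamma$ and
$\ln W_t\le\Delta^2t^2/\gamma$. Hence $\tau\ge\sqrt{\gamma\ln(1/\alpha)}/\Delta$, while the
expression inside $\bigO$ in \eqref{eq:cw} equals $1+\ln(1/\alpha)$. In the original proof, the
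scale enters through a burn-in term proportional to $1/d_1^2$, which is absorbed into the constant.

\medskip
\textbf{(Composite Hypotheses.)}
To allow for differences between human writers, \citet{cw24} also test $H_0:\Delta\le\epsilon$
against $H_1:\Delta>\epsilon$, for a given $\epsilon\ge0$. Their \emph{composite test} runs two
copies of Algorithm~\ref{alg}, on the outcomes $g_t^A=g_t-\epsilon$ and $g_t^B=-g_t-\epsilon$. Each
copy uses level $\alpha/2$ and the intervals $\K_t=[-\frac1{2d_t},0]$. The test rejects when
either copy does.

\begin{proposition}\label{prop:2}
Suppose that $0<\gamma\le(d_t-\epsilon)/(2d_t)$ for all $t$. Then the composite test has level
$\alpha$ and asymptotic power one. Under $H_1$, put $\rho=(d_*+\epsilon)/(\Delta-\epsilon)$ and
$n=16\max\{\rho^2,\,1/(\Delta-\epsilon)\}$. The rejection time satisfies
\[
\E[\tau]\le1+n\ln\frac{2e\,C_n}{\alpha}.
\]
\end{proposition}

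\textbf{Remark 2.}
Proposition~2 of \citet{cw24} gives the bound $\bigO(\rho^2\ln(\rho/\alpha)+\rho^4)$ for
$\gamma=\frac12\min\{2d_t/G_t,1\}$. The worst-case gradient is now
$G_t=2d_t(d_t+\epsilon)/(d_t-\epsilon)$, so this choice is
$\gamma=\frac{d_t-\epsilon}{2(d_t+\epsilon)}$. The algorithm uses a single $\gamma$, so we take the
infimum of these values if the hints vary. This $\gamma$ meets our hypothesis, and under $H_1$ it is
at least $1/(2\rho)$ by \eqref{eq:hint}. Proposition~\ref{prop:2} therefore gives
$\bigO(\rho^2\ln(1/\alpha)+\rho^3\ln(2\rho))$, with constants as in Remark~1, which implies their
bound. When $\gamma$ is bounded away from zero, it gives $\bigO(\rho^2\ln(2\rho/\alpha))$.

\section{Conclusion}

The power and detection time of both tests follow from one estimate on $\E[1/W_t]$. The table
shows what takes the place of each stage of the original proof.

\begin{center}
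\begin{tabular}{ll}
\toprule
\citet{cw24} & This paper\\
\midrule
Regret theorem for exp-concave losses & One scalar inequality, telescoped\\
Log-optimal bet and an estimate of its growth rate & One explicit bet\\
Centering and Hoeffding's inequality & $(1-x)^{-1}\le1+x+2x^2$ and Markov's inequality\\
Implicit inequality for a burn-in time & Not needed\\
\bottomrule
\end{tabular}
\end{center}

The estimate uses only conditional means. The two bounds in Proposition~\ref{prop:1} therefore
also hold for a source that switches between LLMs, provided that $\E[g_t\mid\F_{t-1}]$ is always at
least $\Delta$ or always at most $-\Delta$.

\appendix

\section{More Related Works}\label{app:related}

\subsection{Related Works on Betting with ONS}
ONS and the potential used in Step~2 below are due to \citet{hazan}. \citet{co18} applied ONS to
coin betting, using a quadratic bound on the logarithm as we do, and \citet{cutkosky19} let the
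betting interval depend on hints. Inequality \eqref{eq:pade} is a classical Pad\'e bound; see
\citet{topsoe} for bounds of this kind. Our Step~2 departs from the standard argument in shifting
$a_s$ by a constant $c$. The shift removes the term $\ln d_*$ that appears in the usual regret bound
but not in \eqref{eq:cw}.

\subsection{Related Works on Rejection Times}
The proof of \citet{cw24} adapts an argument of \citet{dai}, and \citet{cw25} extend it to general
no-regret learners. For outcomes in $[-1,1]$, bounds without a quartic term were already obtained
by \citet{shekhar} and \citet{chugg}, who combine a pathwise wealth bound with concentration of the
outcomes. The rate in Remark~1 is therefore not new in that setting. \citet{durand} allow
time-varying means. \citet{wsj} and \citet{orabona26} find sharp constants for portfolio
strategies, which differ from the ONS bets considered here. The latter converts drift into an
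expected time by a bounded-stopping argument. For ONS, that route would still need our Step~2,
followed by a drift estimate, a truncation, and control of the overshoot.

Bounding a lower tail by a negative moment is the method of \citet{chernoff}, and \citet{forre}
studies Chernoff-type exponents for test supermartingales. Our contribution is the observation that
the moment of order $-1$, taken at one explicit bet, suffices for the whole power analysis of
\citet{cw24}.

\section{Upper Bound on the Learner's Reciprocal Wealth}\label{app:lemma}

\begin{lemma}\label{lem}
Let $D>0$, $0<m\le\min\{D,D^2\}$, $0<\gamma\le1/2$, and $n=16D^2/m^2$. Run \eqref{eq:ons} on an
adapted sequence $(g_s)$, and suppose that almost surely, for every $s$,
\begin{enumerate}
\item[(a)] $|g_s|\le D$ and $\E[g_s\mid\F_{s-1}]\ge m$;
\item[(b)] $[-\frac1{4D},0]\subseteq\K_s\subseteq[-\frac1{2m},\frac1{2m}]$;
\item[(c)] $1-g_s\theta_s\ge\gamma$.
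\end{enumerate}
Then $\E[1/W_t]\le C_n\,e^{-t/n}$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Let $u=-m/(4D^2)$. Then $u\in\K_s$, $|g_su|\le1/4$, and $|u|\le1/4$.

\medskip\noindent
\textbf{Step 1: the constant bet.}
Since $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$,
\[
\E\Bigl[\frac1{1-g_su}\Bigm|\F_{s-1}\Bigr]\le1+um+2u^2D^2=1-\frac2n .
\]
Hence $\E[1/W_t(u)]\le e^{-2t/n}$. It remains to prove the pathwise bound
$W_t(u)/W_t\le C_ne^{t/n}$.

\medskip\noindent
\textbf{Step 2: ONS against the constant bet.}
Fix a round $s$ and put $r=z_s(\theta_s-u)$. In this round, the ratio of the two wealths is
multiplied by
\[
\frac{1-g_su}{1-g_s\theta_s}=1+r\in\Bigl(0,\frac5{4\gamma}\Bigr].
\]
In particular $\gamma(3+2r)\le\gamma+\frac52\le3$, and so
\begin{equation}\label{eq:pade}
\ln(1+r)\le r-\frac{3r^2}{6+4r}\le r-\frac\gamma2r^2 .
\end{equation}
The first inequality holds for all $r>-1$: its right side minus its left side vanishes at $0$ and
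has derivative $r^3/((1+r)(3+2r)^2)$, which has the sign of $r$.

Write $\delta=\theta_s-\theta_{s+1}$ and $V_s=\frac\gamma2a_s(\theta_{s+1}-u)^2$. The projected
point $\theta_{s+1}$ lies between $\theta_s-z_s/(\gamma a_s)$ and $u$, so
$z_s(\theta_{s+1}-u)\le\gamma a_s\delta\,(\theta_{s+1}-u)$. Adding $z_s\delta$ to both sides gives
\begin{align}
r&\le z_s\delta+\frac{\gamma a_s}2\Bigl[(\theta_s-u)^2-(\theta_{s+1}-u)^2-\delta^2\Bigr]\notag\\
&=\frac\gamma2r^2+V_{s-1}-V_s+\Bigl(z_s\delta-\frac{\gamma a_s}2\delta^2\Bigr),\label{eq:proj}
\end{align}
where the equality uses $a_s=a_{s-1}+z_s^2$. To bound the last bracket, let $c=m^2/(\gamma n)$.
The AM--GM inequality, followed by $1-1/x\le\ln x$ and $|\delta|\le1/m$, gives
\begin{equation}\label{eq:shift}
z_s\delta-\frac{\gamma a_s}2\delta^2
\le\frac{z_s^2}{2\gamma(a_s+c)}+\frac{\gamma c}2\delta^2
\le\frac1{2\gamma}\ln\frac{a_s+c}{a_{s-1}+c}+\frac1{2n}.
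\end{equation}
Combine \eqref{eq:pade}--\eqref{eq:shift} and sum over $s\le t$. The terms $\frac\gamma2r^2$ cancel
and the differences telescope, leaving
\[
\ln\frac{W_t(u)}{W_t}\le V_0+\frac1{2\gamma}\ln\frac{a_t+c}{a_0+c}+\frac t{2n}.
\]
Here $V_0=\frac\gamma2u^2\le\frac1{2\gamma}\ln16$. Also, $|z_s|\le D/\gamma$ and $n\ge16$ give
\[
\frac{a_t+c}{a_0+c}\le1+\frac{tD^2}{\gamma^2c}
=1+\frac{n^3}{16\gamma^2}\cdot\frac{\gamma t}{n}
\le\frac{n^3}{16\gamma^2}\,e^{\gamma t/n}.
\]
Therefore $\ln(W_t(u)/W_t)\le\ln C_n+t/n$, as required.
\end{proof}

\section{Proof of Proposition~\ref{prop:1}}\label{app:p1}

\textbf{1. Level-$\alpha$ Sequential Test.}
This part is the standard argument of \citet{ville} and \citet{manole}. Since
$|g_t\theta_t|\le1/2$ and $\theta_t$ is $\F_{t-1}$-measurable, $(W_t)$ is a positive martingale
under $H_0$. For finite $T$, the algorithm rejects exactly when $Z\le\alpha W_{\tau\wedge T}$. By
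optional stopping at a bounded time, this has probability at most
$\alpha\E[W_{\tau\wedge T}]\le\alpha$. In particular $\PP(\tau\le T)\le\alpha$, and letting
$T\to\infty$ covers the case of no budget.

\medskip\noindent
\textbf{2. Asymptotic Power One.}
Negating every $g_t$ negates every $\theta_t$ and leaves $W_t$ unchanged, so under $H_1$ we may
assume $\mu_x-\mu_y=\Delta$. Apply Lemma~\ref{lem} with $m=\Delta$ and $D=\max\{d_*,\sqrt\Delta\}$.
Condition (a) is immediate, (b) follows from \eqref{eq:hint}, and (c) holds because
$1-g_t\theta_t\ge1/2$. By Markov's inequality,
\[
\PP(\tau>t)\le\PP(1/W_t>\alpha)\le\frac{C_n}\alpha\,e^{-t/n},
\]
which tends to $0$ as $t\to\infty$.

\medskip\noindent
\textbf{3. Expected Stopping Time.}
Summing this bound gives
\[
\E[\tau]=\sum_{t\ge0}\PP(\tau>t)
\le1+\int_0^\infty\min\Bigl\{1,\frac{C_n}\alpha e^{-x/n}\Bigr\}\,dx
=1+n\ln\frac{e\,C_n}\alpha . \tag*{$\square$}
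\]

\section{Proof of Proposition~\ref{prop:2}}

Both outcomes $g_t^A$ and $g_t^B$ are at least $-(d_t+\epsilon)$, and both bets lie in
$[-\frac1{2d_t},0]$. Every wealth factor is therefore at least
$(d_t-\epsilon)/(2d_t)\ge\gamma$. The hypothesis on $\gamma$ also gives $\gamma\le1/2$.

\medskip\noindent
\textbf{1. Level-$\alpha$ Sequential Test.}
Under $H_0$, both outcomes have nonpositive conditional mean. The bets are nonpositive too, so both
wealth processes are positive supermartingales. By the argument in part~1 of
Appendix~\ref{app:p1}, each copy rejects with probability at most $\alpha/2$. A union bound gives
level $\alpha$.

\medskip\noindent
\textbf{2. Asymptotic Power One.}
Under $H_1$, exchange the two copies if necessary so that $\mu_x-\mu_y=\Delta>\epsilon$. Apply
Lemma~\ref{lem} to copy $A$ alone, with $m=\Delta-\epsilon$ and $D=\max\{d_*+\epsilon,\sqrt m\}$.
Condition (a) is immediate, (b) holds because $m\le d_t\le D$ by \eqref{eq:hint}, and (c) was
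checked above. Hence
\[
\PP(\tau>t)\le\PP(1/W_t^A>\alpha/2)\le\frac{2C_n}\alpha\,e^{-t/n}\longrightarrow0 .
\]

\medskip\noindent
\textbf{3. Expected Stopping Time.}
Sum this bound as in Appendix~\ref{app:p1}, with $\alpha/2$ in place of $\alpha$. \hfill$\square$

\end{document}
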